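# Parity Games with Almost No Good Initial Strategy for Strategy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lower bounds for the strategy improvement algorithm of Vöge and Jurdziński exhibit a bad initial strategy. We ask how many initial strategies have to be good. We construct games with $n$ nodes of player 0, $O(n)$ edges and at least $2^n$ strategies. In them, for all $T\ge 2$ simultaneously, the locally optimizing policy terminates within $T$ iterations from at most $T^c$ strategies, where $c$ is an absolute constant. For the globally optimizing policy, and for every mixture of the two, the bound is $nT^c$. Neither the polynomial dependence on $T$ nor the factor $n$ can be avoided. As a consequence, changing one random decision of the unique winning strategy costs the locally optimizing policy exponentially many iterations with probability close to one.*

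## 1. Introduction

In a parity game, two players move a token through a directed graph whose nodes carry priorities, and the highest priority seen infinitely often decides the winner. These games underlie model checking for the modal $\mu$-calculus. They can be solved in quasi-polynomial time [1], and recent preprints give polynomial bounds of high degree (see [3]). The strategy improvement algorithm of Vöge and Jurdziński [12] is much simpler, and it can be started from any strategy.

Friedmann [6, 7] proved that this algorithm may need exponentially many iterations, both with its original locally optimizing policy and with Schewe's globally optimizing policy [10]. Related lower bounds hold for abstract cube orientations [11], for Markov decision processes [4], including deterministic ones [13], and for randomized rules [8]. Fearnley and Savani [5] showed that predicting the run from a given strategy is PSPACE-complete. Christ and Yannakakis [2] obtained lower bounds for Markov decision processes that survive perturbations of the numerical data.

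Friedmann also remarks, without proof, that his games take super-polynomial expected time from a random initial strategy [6, Section 6]. This leaves room for a great many good starts, and his game $\mathcal G_n$ has them. If the final strategy is altered arbitrarily on the nodes $b_0,\dots,b_{3n}$ of the deceleration lane, only those nodes need repair. So $3^{3n+1}$ strategies finish in $O(n)$ iterations.

Must a hard game always have such a large set of good starts around its solution? If so, a rough guess of the solution might be enough to avoid the worst case. For single switches, the Klee–Minty cube [9] suggests a negative answer, because one run visits every vertex. A policy that switches many nodes at once, however, might be expected to repair scattered errors in parallel.

In this paper we show that the set of good starts can be polynomially small at every time scale. We present a family of games of linear size in which at most $T^c$ strategies finish within $T$ iterations of the locally optimizing policy. The bound does not depend on the size of the game, and one game serves for all $T\ge2$. In fact, we determine the running time from every initial strategy up to a polynomial. For a class of *greedy* runs, which includes the globally optimizing policy, the same games give the bound $nT^c$. We know of no earlier bounds of this kind for these policies.

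Sections 2 and 3 fix the notation and define greedy runs. Section 4 builds a counter from variants of Friedmann's gadgets. Section 5 connects counters of doubling sizes so that an error in one restarts the smaller ones, and proves the main theorem. The appendix verifies one increment of the counter.

## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\Omega)$ consists of a finite directed graph in which every node has a successor, a partition of the nodes between players 0 and 1, and an injective priority function $\Omega:V\to\mathbb N$. Loops are allowed. The owner of the current node chooses the next one. Player 0 wins a play if the highest priority occurring infinitely often is even.

A node is *more relevant* than another if its priority is higher. A node is *even* or *odd* according to its priority, and a cycle according to its most relevant node.

A *strategy* $\sigma$ selects a successor for each node of $V_0$. Deleting all other edges leaving $V_0$ gives the graph $G|_\sigma$. The strategy wins from $v$ exactly when no odd cycle is reachable from $v$ in $G|_\sigma$.

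## 3. Strategy Improvement

Order the nodes by their *reward*, which is $\Omega(v)$ for even $v$ and $-\Omega(v)$ for odd $v$. For distinct sets of nodes, put $M\prec N$ if the most relevant node of $M\triangle N$ is an even node of $N$ or an odd node of $M$.

Consider a loopless path in $G|_\sigma$ from $v$ to a node $c$ that is the most relevant node of some cycle of $G|_\sigma$. It yields a triple $(c,M,\ell)$, where $M$ is the set of its nodes more relevant than $c$ and $\ell$ is its length. Triples are ordered lexicographically. In the last component, longer is better if $c$ is odd, and shorter is better if $c$ is even. The *valuation* $\Xi_\sigma(v)$ is the worst such triple, and $c$ is its *cycle component*.

Suppose that $c$ is odd and $v\ne c$. Then $\Xi_\sigma(v)$ arises from the worst valuation of a successor of $v$ in $G|_\sigma$ by adding one to the length, and by adding $v$ to the set if $v$ is more relevant than $c$. This holds because every reachable cycle avoiding $c$ is even or consists of nodes less relevant than $c$, so player 1 gains nothing by traversing it.

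The *improvement arena* $\mathcal A_\sigma$ is obtained from $G$ by deleting the edges $(v,u)$ with $v\in V_0$ and $\Xi_\sigma(u)\prec\Xi_\sigma(\sigma(v))$. The strategy $\sigma$ is *improvable* if some $v\in V_0$ has a successor strictly better than $\sigma(v)$. The algorithm repeatedly moves to a strategy of the improvement arena until it reaches a non-improvable one. The *locally optimizing policy* selects a best successor at every node, with a fixed rule for ties.

**Theorem 1** ([12]; see [7, Section 3])**.** *If $\sigma'$ is a strategy of $\mathcal A_\sigma$, then $\Xi_\sigma(v)\preceq\Xi_{\sigma'}(v)$ for all $v$. The locally optimizing policy terminates. A non-improvable strategy has the best valuation among all strategies at every node, and it wins from every node from which player 0 can win.*

As in [7], we use the *globally optimizing policy* with these valuations. It solves the improvement arena: it selects a strategy that is non-improvable within $\mathcal A_\sigma$.

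Call a step from $\sigma$ to $\sigma'$ *greedy* if $\sigma'$ is a strategy of $\mathcal A_\sigma$ and every $v\in V_0$ has a successor $u$, best under $\Xi_\sigma$, such that
$$\Xi_{\sigma'}(u)\preceq\Xi_{\sigma'}(\sigma'(v)).$$
Locally optimizing steps are greedy, with $u=\sigma'(v)$. Globally optimizing steps are greedy because $(v,u)$ belongs to $\mathcal A_\sigma$.

A *greedy run* is a sequence $\sigma_0,\sigma_1,\dots$ of greedy steps, continued constantly after termination. Two rules follow directly from the definition.

- **Stay.** A successor strictly worse than $\sigma_t(v)$ at time $t$ is not selected at time $t+1$.
- **Move.** A successor that is the unique best one at both times $t$ and $t+1$ is selected at time $t+1$.

A strategy is *$T$-fast* if some greedy run from it reaches a non-improvable strategy within $T$ steps. It is *locally $T$-fast* if the run of the locally optimizing policy does so. Some fast strategies always exist.

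**Lemma 2.** *In every game, either all strategies or at least $T+1$ strategies are locally $T$-fast. Moreover, the globally optimizing policy terminates within one step from every strategy that differs from a non-improvable strategy at a single node.*

*Proof.* For the first claim, take the last $T+1$ strategies of a longer run.

For the second, let $\sigma$ differ from the non-improvable $\sigma^*$ only at $v$. Suppose that $\sigma^*(v)$ is strictly worse than $\sigma(v)$ under $\Xi_\sigma$. Then $\sigma$ is non-improvable in the subgame where player 0 has only the edges of $\sigma$ and $\sigma^*$. Theorem 1 gives $\Xi_\sigma=\Xi_{\sigma^*}$, so $\sigma^*$ is improvable, a contradiction.

Thus $\sigma^*$ belongs to $\mathcal A_\sigma$. The globally optimizing successor therefore has valuation $\Xi_{\sigma^*}$, and each of its decisions is at least as good as that of $\sigma^*$. Hence it is non-improvable. □

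## 4. Critical Graphs

We need a counter of linear size that is slow for all greedy runs and whose odd cycles can all be avoided by fixing a constant number of decisions. Its architecture is Friedmann's [6, 7]: even cycles store bits, a deceleration lane distracts them, and a carry resets the lower bits. Long cycles that close one edge at a time also appear in [8].

### Values

The counter has a *sink* $q$ with a loop and the lowest priority, 1. Call a time in a greedy run *regular* if every node has cycle component $q$.

Give $v$ the weight $w(v)=(-X)^{\Omega(v)}$, and order polynomials by their behaviour as $X\to\infty$. At regular times, valuations compare as the *values* $\mathrm{val}_t(v)$ do, where $\mathrm{val}_t(v)$ is the least weight of a path from $v$ to $q$ under $\sigma_t$, not counting $q$. Values never decrease. Greediness gives a third rule.

- **Rise.** If $t$ and $t+1$ are regular and $u$ is a successor of $v\in V_0$, then $\mathrm{val}_{t+1}(v)\ge w(v)+\mathrm{val}_t(u)$.

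The other priorities are divided into *tiers* $0,\dots,4$ of increasing relevance. Write $a\approx_\tau b$ if $a-b$ involves only tiers up to $\tau$. Write $a\ll_\tau b$ if $a<b$ and $a\not\approx_\tau b$. Write $a\lesssim_\tau b$ if $a<b$ or $a\approx_\tau b$.

### Lanes

A *lane* of length $\ell$ with *head* $v_0$ and *base* $y$ consists of even player 0 nodes $v_1,\dots,v_\ell$ of tier 0 and player 1 *side nodes* $\bar v_1,\dots,\bar v_\ell$. The node $v_i$ can point *forward* to $v_{i-1}$ or *sideways* to $\bar v_i$. The only successor of $\bar v_i$ is $y$. The side nodes are odd, lie in one tier $\tau\ge1$, and have decreasing priorities.

The lane is *cleared* if all $v_i$ point sideways, and *full* if all point forward.

**Lemma 3.** *Let $t$ be regular, and likewise every time at which values are compared below.*

1. *If $v_i,\dots,v_\ell$ point sideways at time $t$, then $v_{i+1},\dots,v_\ell$ do so at time $t+1$.*
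2. *Let $\mathrm{val}(v_0)\ll_\tau\mathrm{val}(y)$ at time $t$. If the lane is cleared at time $t$, or if the inequality also holds at time $t+1$, then the lane is cleared at time $t+1$.*
3. *If $\mathrm{val}(v_0)\ge\mathrm{val}(y)$ at times $t,\dots,t+i$, where $i\le\ell$, then $v_1,\dots,v_i$ point forward at time $t+i$. A full lane satisfying this inequality is still full one step later.*

*Proof.* If $v_{j-1}$ points sideways, then $\bar v_j$ is the better successor of $v_j$. With Stay, this gives (1).

Under the inequality in (2), the path from $v_{j-1}$ reaches the head or an earlier side node. So $\bar v_j$ is the better successor for every $j$, and Stay or Move applies.

Under the inequality in (3), the forward edge of $v_j$ is better as soon as $v_1,\dots,v_{j-1}$ point forward. Apply Move and Stay inductively. □

### The counter

Let $m\ge1$ and $\lambda_i=m+12i$. The game $K_m$ consists of the lanes in Figure 1 and the nodes in Figure 2. The superscript $p$ ranges over $\{0,1\}$.

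| Lane | Length | Head | Base | Named nodes |
|---|---|---|---|---|
| $B$ | $4\lambda_{m+1}$ | $z$ | $s$ | its nodes are $b_1,b_2,\dots$ |
| $C_i^p$, $1\le i\le m+1$ | 20 | $h_i^p$ | $a_i^p$ | |
| $D_i$, $1\le i\le m$ | 4 | $k_i$ | $l_i$ | its last node is $l_{i-1}$ |

**Figure 1. The Lanes of $K_m$**

| Node | Player | Successors |
|---|---|---|
| $s$ | 0 | $s',\ k_{m+1}$ |
| $x$ | 0 | $x',\ k_{m+1}$ |
| $l_m$ | 0 | $q,\ k_{m+1}$ |
| $s'$ | 0 | $l_m,\ k_1,\dots,k_m$ |
| $x'$ | 0 | $l_0,\dots,l_m$ |
| $a^p$ | 0 | all $u_\rho$ with $\rho\equiv p \pmod 2$ |
| $z$ | 1 | $s,\ x$ |
| $u_\rho$, $1\le\rho\le\lambda_{m+1}$ | 1 | $b_{4\rho}$ |
| $c_i$, $1\le i\le m+1$ | 1 | $s$ |
| $a_i^p$, $1\le i\le m+1$ | 1 | $a^p,\ c_i$ |
| $h_i^p$, $1\le i\le m+1$ | 1 | the last node of $C_i^{1-p}$; also $r_i$ if $i\le m$ |
| $k_i$, $1\le i\le m+1$ | 1 | $h_i^0$ |
| $r_i$, $1\le i\le m$ | 1 | $l_i$ |
| $q$ | 1 | $q$ |

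**Figure 2. The Remaining Nodes of $K_m$**

The tiers are as follows. Orders that are not specified are arbitrary.

- Tier 0 contains all nodes other than $q$ that are not listed below. They are even.
- Tier 1 contains the side nodes of the lanes $C_i^p$ and $D_i$.
- Tier 2 contains $u_1,u_2,\dots$ in increasing order, with $c_i$ placed directly above $u_{\lambda_i}$. They are even.
- Tier 3 contains the side nodes of $B$ and the even node $x$.
- Tier 4 contains $k_1,r_1,\dots,k_m,r_m,k_{m+1}$ in increasing order. The $k_i$ are odd and the $r_i$ are even.

The game has $96m+95$ player 0 nodes and $O(m)$ edges.

The forward edges of $C_i^0$ and $C_i^1$, together with $h_i^0$ and $h_i^1$, form an even cycle, the *stubborn cycle $i$*. It is *closed* if both lanes are full, and *open* otherwise. Player 1 has no exit from cycle $m+1$.

The strategy $\iota$ clears all lanes and selects $s\to s'\to l_m\to q$ and $x\to x'\to l_m$. Its decisions at $a^0$ and $a^1$ are fixed arbitrarily.

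The 43 *key nodes* are $s$, $x$, $l_m$ and the 40 player 0 nodes of cycle $m+1$. Each has two successors. All other player 0 nodes are *ordinary*.

**Lemma 4.**

1. *After deleting the edges that $\iota$ selects at key nodes, the loop at $q$ is the only odd cycle and the only edge into $q$.*
2. *Suppose that cycle $m+1$ is open at times $0,\dots,t$ of a greedy run from $\iota$. Then these times are regular, and $s,x,l_m$ follow $\iota$ at each of them.*

*Proof.* From $r_i$, the only stubborn cycles that can be entered next have larger indices. Hence every cycle other than the loop and the stubborn cycles uses a side node of some $C_i^p$. It then passes through $s$ or $x$, and returns through $k_i$. If $k_j$ has the largest index on it, it contains no $r_{j'}$ with $j'\ge j$. So it is odd.

After the deletion, $s$ and $x$ lead only into cycle $m+1$, which cannot be left. The edge from $l_m$ to $q$ is also deleted. This proves (1).

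The only cycle of $K_m|_\iota$ is the loop. By Theorem 1, no other odd cycle appears during the run. A terminal strongly connected component other than $\{q\}$ must therefore be a closed stubborn cycle without an exit, that is, cycle $m+1$. This proves regularity.

Finally, while $s,x,l_m$ follow $\iota$, no other node reaches $k_{m+1}$. As the most relevant node, and an odd one, it has the least value. By Stay, the three decisions persist. □

**Theorem 5.** *In every greedy run on $K_m$ from $\iota$, the times $0,\dots,2^m$ are regular.*

The proof is in the appendix. It shows that cycles $1,\dots,m$ count through all binary numbers before cycle $m+1$ can close.

## 5. Lower Bounds from Arbitrary Initial Strategies

### The games

The game $H_J$ consists of *blocks* $0,\dots,J$ and one further player 1 node, which has a loop and the highest priority, an even one.

Block $j$ is built from a copy of $K_{2^j}$, with its own sink. It has an *input* $e$ outside the block. The input of block $J$ is the further node. The input of block $j<J$ is the *output* of block $j+1$.

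Enumerate the player 0 nodes of the copy as $v_1,\dots,v_N$, and let $U_i$ be the set of successors of $v_i$ in $K_{2^j}$. Put
$$(P_i,Q_i)=\begin{cases}(U_i,\ U_i)&\text{if $v_i$ is ordinary,}\\ (U_i\setminus\{\iota(v_i)\},\ \{\iota(v_i)\})&\text{if $v_i$ is a key node.}\end{cases}$$
The player 1 nodes of the copy keep their edges. Figure 3 gives the new edges of $v_i$ and the new nodes, all of which belong to player 1. The output of the block is $y_N$.

| Node | Successors |
|---|---|
| $v_i$ | $g_i$, and $d_{i,u}$ for $u\in Q_i$ |
| $g_i$ | $e,\ y_{i-1}$, and all nodes of $P_i$ |
| $d_{i,u}$ | $f_i,\ d'_{i,u}$ |
| $d'_{i,u}$ | $u,\ y_{i-1}$; also $e$ if $u\ne\iota(v_i)$ |
| $f_i$ | $f_i$ |
| $y_0$ | $e$ |
| $y_i$, $i\ge1$ | $v_i,\ y_{i-1}$ |

**Figure 3. A Block of $H_J$**

Within a block, the priorities increase in the following order:

1. the nodes $g_i$, $d_{i,u}$ and $d'_{i,u}$, all even;
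2. $f_N,\dots,f_1$, all odd;
3. the nodes of the copy, with their order and parities preserved;
4. the nodes $y_i$, all even.

Every node of block $j+1$ is more relevant than every node of block $j$.

Let $n$ be the number of player 0 nodes of $H_J$. Block $j$ has $\Theta(2^j)$ player 0 nodes and $\Theta(2^j)$ edges. Hence $H_J$ has $O(n)$ edges and at least $2^n$ strategies.

Let $\sigma^*$ select $g_i$ at every $v_i$ of every block. A *mistake* of a strategy is a node at which it differs from $\sigma^*$. Block $j$ is *alarmed* if some block with a larger index contains a mistake.

**Lemma 6.** *The output of block $j$ has an odd cycle component exactly when some block $j'\ge j$ contains a mistake. Consequently, once these blocks are free of mistakes in a run, they remain so. Moreover, $\sigma^*$ is the only strategy that wins from all player 0 nodes, and the only non-improvable strategy.*

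*Proof.* The output reaches every player 0 node of these blocks. From a mistake $v_i$, player 1 reaches the odd loop $f_i$.

Suppose that there is no mistake in these blocks. Then no $f_i$ is reachable, and by Lemma 4(1) neither is a sink. Every cycle other than the further even loop lies within a block. If it contains some $y_i$, it is even. Any other reachable cycle is a subdivision of a cycle that survives the deletion in Lemma 4(1), so it is even as well.

The remaining claims follow from Theorem 1. □

### The effect of mistakes

In an alarmed block, preferences are decided entirely by the length component of the valuations. We use this to reset the whole counter in one step.

**Lemma 7.** *At every node $v_i$ of an alarmed block, $d_{i,\iota(v_i)}$ is the unique best successor and $g_i$ is the unique worst successor.*

*Proof.* By Lemma 6, the input has a valuation $(c,M,\ell)$ with $c$ odd and more relevant than the whole block. Every successor of $v_i$ reaches $e$, and every path leaving the block passes through $e$. So a successor at distance $\delta$ from $e$ in $H_J|_\sigma$ has valuation $(c,M,\ell+\delta)$. The distance is 1 for $g_i$, at least 3 for $d_{i,\iota(v_i)}$, and 2 for all other successors. □

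The next lemma prevents even the globally optimizing policy from repairing two ordinary mistakes of one block at once.

**Lemma 8.** *Let $v_i$ be ordinary and $u\in U_i$. If the cycle component of $d'_{i,u}$ is worse than $f_i$, then $g_i$ is strictly worse than $d_{i,u}$. In particular, this holds for all $u\in U_i$ if the block has a mistake $v_{i'}$ with $i'<i$.*

*Proof.* Let $(c,M,\ell)$ be the worst valuation of a successor of $d'_{i,u}$. The node $c$ is odd and more relevant than $f_i$. So $d_{i,u}$ has valuation $(c,M,\ell+2)$. Every successor of $d'_{i,u}$ is also a successor of $g_i$, so the valuation of $g_i$ is at most $(c,M,\ell+1)$.

If $v_{i'}$ is a mistake with $i'<i$, then $d'_{i,u}$ reaches $f_{i'}$ through $y_{i-1}$, and $f_{i'}$ is worse than $f_i$. □

Say that a block *follows $\iota$* if every $v_i$ selects $d_{i,\iota(v_i)}$. When its alarm ends, such a block runs the counter.

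**Lemma 9.** *Suppose that block $j$ follows $\iota$ and is not alarmed at time $t_0$ of a greedy run. Let $m=2^j$. Then all its ordinary nodes are mistakes at times $t_0,\dots,t_0+2^m$.*

*Proof.* By Lemma 6, the block is never alarmed again.

Each edge $(v_i,u)$ of $K_m$ has a *representative* among the new successors of $v_i$. This is $d_{i,u}$ if $u\in Q_i$, and $g_i$ otherwise. Call $\sigma$ *faithful* if it selects only representatives in this block. A faithful $\sigma$ induces a strategy $\sigma^\circ$ of $K_m$, and all its ordinary nodes in the block are mistakes.

Suppose that $\sigma$ is faithful and that all cycle components under $\sigma^\circ$ are $q$. We claim:

$(*)$ *The representatives at each $v_i$ are strictly ordered, in the same way as the corresponding successors in $K_m$. At ordinary nodes, $g_i$ is strictly worse than all of them.*

No odd cycle is reachable from $e$. Cycles through a node $y_i$ are even. All other cycles in the block are loops $f_i$ or subdivisions of cycles of $K_m|_{\sigma^\circ}$. Since $q$ is worse than every $f_i$, all representatives and all $d'_{i,u}$ have cycle component $q$.

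A worst path to $q$ avoids the nodes $y_i$, which are even and more relevant than the copy. The subdividing nodes are less relevant than $q$. So the representative of $(v_i,u)$ has the same set component as $u$ has in $K_m$.

Distinct nodes of $K_m$ have distinct values. Indeed, if two had the same value, one would lie on a worst path of the other, and the nonempty loopless path between them would have weight zero. This proves the first part of $(*)$. The second part is Lemma 8.

We now show by induction on $t\le t_0+2^m$ that $\sigma_{t_0},\dots,\sigma_t$ are faithful and induce the beginning of a greedy run from $\iota$. Assume this for some $t<t_0+2^m$. Theorem 5 gives $(*)$ at time $t$. Hence $\sigma_{t+1}$ is faithful, and $\sigma_{t+1}^\circ$ belongs to the improvement arena of $\sigma_t^\circ$.

The valuation of $\sigma_{t+1}^\circ$ lies between those of $\sigma_t^\circ$ and of its globally optimizing successor. That successor continues the greedy run, so by Theorem 5 all its cycle components are $q$. The same therefore holds for $\sigma_{t+1}^\circ$. Thus $(*)$ holds at time $t+1$ too. Since the orders agree at both times, the induced step is greedy. □

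**Lemma 10.** *Let $1\le j\le J$, and consider a greedy run on $H_J$. Suppose that*

- *$\sigma_1$ has a mistake in a block $j'\ge j$, or*
- *$\sigma_0$ has such a mistake and the first step is locally optimizing.*

*Then the run takes more than $2^{2^{j-1}}$ steps.*

*Proof.* In the first case, block $j-1$ is alarmed at times 0 and 1, by Lemma 6. By Lemma 7 and Move, it follows $\iota$ at time 1. In the second case, Lemma 7 gives the same conclusion directly.

By Stay, the block follows $\iota$ up to and including the first time at which it is not alarmed. If there is no such time, the run never reaches $\sigma^*$. Otherwise, Lemma 9 applies. □

### Counting the fast strategies

**Theorem 11.** *There is a constant $c$ such that the following hold for all $J$ and all $T\ge2$.*

1. *From any strategy of $H_J$ whose highest block with a mistake is $j\ge1$, the locally optimizing policy takes $2^{\Theta(2^j)}$ iterations.*
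2. *At most $T^c$ strategies of $H_J$ are locally $T$-fast.*
3. *At most $nT^c$ strategies of $H_J$ are $T$-fast.*

*Proof.* Blocks $0,\dots,j$ have $O(2^j)$ edges in total, and hence admit $2^{O(2^j)}$ combinations of decisions. In (1), the higher blocks stay free of mistakes, and no strategy repeats. This gives the upper bound. Lemma 10 gives the lower bound.

For (2) and (3), let $j\ge1$ be least with $2^{2^{j-1}}\ge T$. Then $2^j\le4\log_2T$. Call the blocks with index at least $j$ *large*; there may be none. The other blocks admit $T^{O(1)}$ combinations of decisions.

By Lemma 10, a locally $T$-fast strategy has no mistake in a large block. This proves (2).

Now let $\sigma$ be $T$-fast. By Lemma 10, one greedy step removes all its mistakes in large blocks. These mistakes lie in a single block, since by Lemma 7 and Stay a mistake in an alarmed block persists. By Lemma 8 and Stay, at most one of them is ordinary.

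A block with $E'$ edges admits at most $2^{43}(1+E')$ such combinations of decisions. Summing over the blocks gives $O(n)$. Since $T\ge2$, constant factors can be absorbed into $T^c$. This proves (3). □

By Lemma 2, bound (2) is optimal up to the value of $c$, and the factor $n$ in (3) cannot be replaced by $o(n)$ in any family with $n$ branching nodes of player 0.

The theorem also limits randomized initialization, even by a procedure that knows $\sigma^*$.

**Corollary 12.**

1. *Make $T\ge2$ greedy runs on $H_J$, each of at most $T$ steps. Suppose that each initial strategy is drawn so that, given the past, no strategy has probability above $2^{-h}$. Then $\sigma^*$ is reached with probability at most $nT^{c+1}2^{-h}$. For uniformly random initial strategies one can take $h=n$.*
2. *Fix $0<\varepsilon<1$, and let $\sigma$ be any strategy of $H_J$. Change its decision at one uniformly random player 0 node to any other decision. With probability at least $1-\varepsilon-o(1)$ as $J\to\infty$, the locally optimizing policy then needs $2^{\Omega(\varepsilon n)}$ iterations. If two independently chosen nodes are changed, the same holds for all greedy runs.*

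*Proof.* The first claim is a union bound.

For the second, take $j$ maximal such that the blocks below $j$ contain at most $\varepsilon n/2$ player 0 nodes. For large $J$ we have $1\le j\le J$ and $2^j=\Omega(\varepsilon n)$. Again call the remaining blocks large.

Consider one change. If $\sigma$ has a mistake in a large block, that mistake survives with probability at least $1-1/n$. Otherwise, such a mistake is created with probability at least $1-\varepsilon/2$. Apply Lemma 10.

Consider two changes. If $\sigma$ has two ordinary mistakes in large blocks, both survive with probability $1-O(1/n)$. Otherwise, since there are $O(\log n)$ key nodes, the changes create two such mistakes with probability at least $1-\varepsilon-o(1)$. By Lemmas 7 and 8, one of the two persists at time 1. Apply Lemma 10 again. □

## 6. Conclusion

Being close to the solution need not help strategy improvement. In $H_J$, the locally optimizing policy answers a single wrong decision by abandoning the correct decisions in all smaller blocks, and it needs time exponential in their size to recover them. The globally optimizing policy can always repair one wrong decision, but in these games it cannot repair two ordinary ones quickly unless one of them lies in a small block.

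Some restriction on the policy is necessary, because every game has an improvement policy that terminates in linearly many steps [7, Lemma 4.3]. Our results do not cover policies that may postpone switches, such as the randomized rules of [8]. Our games also have unbounded out-degree, and the constant $c$ is large. It would be interesting to know whether the number of locally $T$-fast strategies can be as small as $T^{1+o(1)}$.

## A. Appendix

We prove Theorem 5. Fix a greedy run on $K_m$ from $\iota$. We use values only at times before cycle $m+1$ first closes, so Lemma 4(2) applies. By Lemma 3(1):

**(W)** If $C_i^p$ is cleared at time $t$, its last node points sideways through time $t+19$, as long as the preceding times are regular.

For $i=m+1$, the proviso holds automatically by induction, since that node keeps cycle $m+1$ open.

Through $a_i^p$ and $c_i$, every side node of a lane $C_i^p$ has value $\lesssim_2\mathrm{val}(s)$. Therefore
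$$\text{cycle $i$ is open}\ \Longrightarrow\ \mathrm{val}(k_i)\lesssim_2 w(k_i)+\mathrm{val}(s).\tag{1}$$
In particular, such a $k_i$ is strictly worse than the current successor of $s'$.

For $\alpha\subseteq\{1,\dots,m\}$, put
$$Z_i(\alpha)=\sum_{j\in\alpha,\ j>i}\bigl(w(k_j)+w(r_j)\bigr),\qquad Z(\alpha)=Z_0(\alpha).$$
We use the convention $\min\emptyset=m$. Say that $\alpha$ is *stored* if

- all cycles in $\alpha$ are closed, and
- for $\min\alpha<i\le m$, the lane $D_i$ is full if $i\in\alpha$ and cleared otherwise.

A path to $q$ must leave a closed cycle $i$ through $r_i$. So if $\alpha$ is stored,
$$\mathrm{val}(l_i)\approx_1Z_i(\alpha)\quad(i\ge\min\alpha),\qquad \mathrm{val}(k_i)\approx_1Z_{i-1}(\alpha)\quad(i\in\alpha).\tag{2}$$

**Lemma 13.** *Suppose that $\alpha$ is stored and $\mathrm{val}(s)\lesssim_1Z(\alpha)$ at time $t$. Then $\mathrm{val}(k_i)\ll_3Z_i(\alpha)$ for every open cycle $i$. If all cycles $i>\min\alpha$ outside $\alpha$ are open, then $\alpha$ is stored at time $t+1$.*

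*Proof.* For $i\notin\alpha$, the difference $Z(\alpha)-Z_i(\alpha)$ involves only nodes less relevant than $k_i$. The first claim thus follows from (1). Together with (2) and Lemma 3, it shows that the lanes $D_i$ with $i>\min\alpha$ keep their states.

For $i\in\alpha$, the nodes of cycle $i$ have value $\approx_1 Z_{i-1}(\alpha)-w(k_i)$, which is $\gg_3 Z(\alpha)$. They are better than the side nodes, so the cycle stays closed. □

Say that time $t$ *shows* $\alpha$ if cycle $m+1$ has been open at all times up to $t$ and the following hold.

- **(S1)** The set $\alpha$ is stored, and $s'$ points to $k_{\min\alpha}$, or to $l_m$ if $\alpha=\emptyset$.
- **(S2)** We have $\mathrm{val}(x)>\mathrm{val}(s)$, and all nodes of $B$ except possibly $b_1$ point sideways.
- **(S3)** For each $i\in\{1,\dots,m+1\}\setminus\alpha$, each of $C_i^0$ and $C_i^1$ was cleared at some time in $[t-13,t]$.

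**Lemma 14.** *Let time $t$ show $\alpha\ne\{1,\dots,m\}$, and let $j$ be the least positive integer outside $\alpha$. Then some time after $t+5$ shows $\alpha^+=\{j\}\cup\{i\in\alpha:i>j\}$.*

*Proof.* Let $t_1>t$ be the first time after $t$ at which a cycle outside $\alpha$ is closed. For now, allow $t_1=\infty$.

*Step 1: the stored number is stable.* While (S1) holds before time $t_1$, we have $\mathrm{val}(s)\approx_1Z(\alpha)$. By (1) and (2), the current successor of $s'$ is then its unique best one. By Lemma 13 and Stay, (S1) therefore holds through time $t_1$.

The part of the graph reachable from $s$ does not change, so $\mathrm{val}(s)$ is constant before $t_1$. Since values never decrease, $\mathrm{val}(x)>\mathrm{val}(s)$ persists. Hence $\mathrm{val}(z)=w(z)+\mathrm{val}(s)$.

If $\alpha\ne\emptyset$, Lemma 3(3) makes $D_{\min\alpha}$ full within four steps. The lanes $D_i$ below it, or all $D_i$ if $\alpha=\emptyset$, are then cleared in descending order, at least one per step. Indeed, once $\mathrm{val}(l_i)\approx_1Z_i(\alpha)$, Lemma 13 and Lemma 3(2) clear $D_i$ and keep it cleared. Thus, if $t_1>t+m+4$, then
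$$D_i\text{ is full for }i\in\alpha\text{ and cleared for }i\notin\alpha\quad\text{at times }t+m+4,\dots,t_1.\tag{3}$$

*Step 2: the lane $B$ keeps cycles open.* At a time $t+\delta<t_1$, Lemma 3 shows that $b_i$ points forward for $i\le\delta$ and sideways for $i\ge\delta+2$. If $b_1,\dots,b_{4\rho}$ all point forward, then $\mathrm{val}(u_\rho)\approx_0\mathrm{val}(s)+w(u_\rho)$. Otherwise $\mathrm{val}(u_\rho)\ll_2\mathrm{val}(s)$.

Let $i\notin\alpha$, let $1\le\rho\le\lambda_i$ with $t+4\rho+2<t_1$, and put $p=\rho\bmod2$. Consider the times $t+4\rho+1$ and $t+4\rho+2$. By Rise, $\mathrm{val}(s)+w(u_\rho)\lesssim_0\mathrm{val}(a^p)$. Every $u_{\rho'}$ with $\rho'\ne\rho$ has value $\ll_1\mathrm{val}(s)+w(u_\rho)$. Since $c_i$ is more relevant than $u_\rho$, at both times
$$\mathrm{val}(a_i^{1-p})\ll_1\mathrm{val}(a_i^p).$$

Suppose that the last node of $C_i^{1-p}$ points sideways at both times. Then $\mathrm{val}(h_i^p)\lesssim_1\mathrm{val}(a_i^{1-p})$, and Lemma 3(2) gives
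$$C_i^{\rho\bmod2}\text{ is cleared at time }t+4\rho+2.\tag{4}$$
For $\rho=1$, the supposition follows from (S3) and (W). For larger $\rho$, it follows from (4) for $\rho-1$ and (W). So (4) holds for all the stated $i$ and $\rho$.

By (S3), (4) and (W), we obtain
$$i\notin\alpha\ \text{ and }\ t_1\le t+4\lambda_i+2\ \Longrightarrow\ \text{cycle $i$ is open at time }t_1.\tag{5}$$

*Step 3: cycle $j$ closes first.* Put $t_2=t+4\lambda_j+9$, so that $t_2+41=t+4\lambda_{j+1}+2$. Suppose that $t_1>t_2+41$.

By Rise, applied to $u_{\lambda_j+1}$ and $u_{\lambda_j+2}$, both $a^0$ and $a^1$ are better than $c_j$ throughout $[t_2,t_2+41]$. So the side nodes of cycle $j$ have constant values in this interval. For each of its 40 player 0 nodes $v$, put $\theta(v)=w(v)+\mathrm{val}(\bar v)$. Let $v^*$ maximize $\theta$.

By Rise, $v^*$ has value at least $\theta(v^*)$ at time $t_2+1$. By (3), the exit satisfies
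$$\mathrm{val}(r_j)\approx_1w(r_j)+Z_j(\alpha)\gg_3Z(\alpha)\approx_2\theta(v^*).$$
All weights on the cycle are positive. Hence, by Rise, each further step makes the next player 0 node backwards along the cycle have a value strictly above $\theta(v^*)$. At time $t_2+41$ this holds for all 40 nodes, including $v^*$. None of them can then point sideways, which contradicts $t_1>t_2+41$.

Thus $t_1\le t+4\lambda_{j+1}+2$. By (5), cycle $j$ is the only cycle outside $\alpha$ that is closed at time $t_1$, and $t_1>t+4\lambda_j+2$. In particular, (3) applies, so $\alpha^+$ is stored and $D_j$ is cleared at time $t_1$.

By (4), both lanes of every cycle $i>j$ outside $\alpha$ were cleared during $[t_1-8,t_1-1]$. By (W), these cycles, including cycle $m+1$, are open through time $t_1+5$.

*Step 4: the carry.* We write times as $t_1+\delta$. By Lemma 3(1), $l_{j-1}$ points sideways for $0\le\delta\le3$.

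Suppose that $\alpha^+$ is stored at such a time. Then $\mathrm{val}(l_{j-1})\approx_1Z_j(\alpha^+)$. From $l_i$, $k_i$ or $h_i^p$ with $i<j$, player 1 can reach $l_{j-1}$ through nodes less relevant than $k_j$, by leaving each stubborn cycle immediately. Together with (2), this gives
$$\mathrm{val}(v)\ll_3Z(\alpha^+)\approx_1\mathrm{val}(k_j)\quad\text{for }v\in\{l_0,\dots,l_m\}\cup\{k_i,h_i^0,h_i^1:i<j\}.\tag{6}$$
By (1), (2) and (6), $k_j$ is the unique best successor of $s'$. So $\mathrm{val}(s)\lesssim_1Z(\alpha^+)$, and by Lemma 13, $\alpha^+$ is still stored one step later.

By induction, (6) holds for $\delta\le3$, and $\alpha^+$ is stored for $\delta\le4$. By Move and Stay, $s'$ points to $k_j$ for $1\le\delta\le4$.

For $\delta=1,2,3$, (6) gives $\mathrm{val}(z)\lesssim_0\mathrm{val}(x)\ll_3\mathrm{val}(s)$. By Lemma 3(2), $B$ is cleared for $\delta=2,3,4$. Hence, for $\delta=2,3$, every $a_i^p$ has value $\approx_3Z(\alpha^+)$. By (6) and Lemma 3(2), both lanes of every cycle $i<j$ are cleared at $\delta=3$.

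These cycles are open at $\delta=4$. By (1) and (2), $k_j$ is again the unique best successor of $s'$. Lemma 13 and Stay now give (S1) for $\alpha^+$ at $\delta=5$.

By Lemma 3(3), $D_j$ is full at $\delta=4$, so $\mathrm{val}(l_{j-1})\approx_1Z(\alpha^+)$. By Rise, $Z(\alpha^+)\lesssim_1\mathrm{val}(x')$ at $\delta=5$. Since $x$ is even and lies in tier 3, we get $\mathrm{val}(x)>\mathrm{val}(s)$. As $B$ was cleared at $\delta=4$, Lemma 3(1) completes (S2).

Finally, every lane of a cycle outside $\alpha^+$ was cleared during $[t_1-8,t_1+5]$, which is (S3). Hence time $t_1+5$ shows $\alpha^+$. □

*Proof of Theorem 5.* Time 0 shows $\emptyset$, and $\alpha\mapsto\alpha^+$ is binary increment. By Lemma 14, some time $t\ge5(2^m-1)\ge2^m$ shows $\{1,\dots,m\}$. Cycle $m+1$ is open at all times up to $t$, so these times are regular by Lemma 4(2). □
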